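# Minibatch Noise as an Implicit Shortcut: A Sharp Threshold for Two-Stage Training of Noise and Velocity Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise and velocity prediction can train worse than clean prediction even when the network has no width bottleneck. We show that the sampling noise of the gradient can decide whether they succeed. We study residual tanh networks of polynomial size and width at least the ambient dimension $D$, at a fixed noise level, on bounded, well-conditioned data in a subspace of fixed dimension. Training uses small step sizes and two stages: first the linear path, then all layers. For a distribution of $\lfloor\sqrt D\rfloor$ points on a line, population gradient descent with a noise or velocity target stays at the best linear denoiser for $e^{c\sqrt D}$ steps. For suitable step sizes covered by this bound, minibatch SGD learns the Bayes denoiser in polynomially many steps. It does so for every distribution in the class, under a nondegeneracy condition on the target. The reason is that the unpredictable part of the target lies in the data subspace. SGD amplifies this subspace in the embedding exponentially fast, until the ambient noise passes through the network unseen by its nonlinear blocks. On the hard instance we determine the required length of the first stage, including its leading constant. It is proportional to the batch size, and an explicit shortcut removes this requirement.

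## 1 Introduction

A diffusion model may be trained to predict the clean signal, the noise, or the velocity. The three targets determine the same score, yet they can give very different samples (Li & He, 2025). Anonymous (2027) explains part of this gap through output rank. Noise and velocity targets contain an ambient component that a narrow network cannot emit, and a scalar shortcut from input to output supplies it.

That paper also reports two observations that rank does not explain. In a wide network, direct velocity prediction recovers a Swiss roll, but only after a delay. On ImageNet, the shortcut lowers FID from 96.53 to 7.83 although the output head has full rank. The mechanism is left open. What stops a wide network from learning a noisy target, and what eventually lets it succeed?

We answer both questions for residual networks whose linear path is trained first. To copy the ambient noise, the embedding must write it into the residual stream. Each nonlinear neuron then sees the signal mixed with about $D$ noise coordinates. Exact gradient descent does not repair this, and the resulting plateau can last $e^{c\sqrt D}$ steps.

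Stochastic gradients do repair it. The ambient part of the target is exactly predictable, so the residual of the best linear predictor lies in the data subspace. This residual contributes nothing to the mean gradient of the linear path, but it determines the gradient noise. The noise shrinks the head on the data subspace, and the embedding grows there to compensate. Eventually the blocks see only the signal while the linear path still copies the noise. The network then divides its work as it would with a shortcut.

**Related Work.** Jin & Wang (2026) compare targets for linear denoisers. Kim (2026) and Kang et al. (2026) prove bottleneck floors, and the latter also characterize the width needed above the patch dimension. Liang et al. (2026) argue that noisy targets force later layers to compute on noisy representations. They and Luo et al. (2026) observe that the embedding concentrates on principal directions under clean prediction and remains broad under velocity prediction. Liang et al. leave the training dynamics open.

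Bardone et al. (2026) and Wang (2026) study the cost of learning non-Gaussian structure by denoising, notably when the covariance hides the relevant direction. In our setting the covariance reveals that direction, and the difficulty comes from the target. Our hard instance uses the Gauss–Hermite construction of Diakonikolas et al. (2017). Huang et al. (2026) analyze a different two-stage method for manifold data.

Noise-induced drift along a set of minimizers is well known (Blanc et al., 2020; Li et al., 2022). Beneventano et al. (2024) show that SGD suppresses irrelevant inputs, whereas our ambient inputs must be copied. Closest to our mechanism, Ziyin et al. (2024) show that SGD breaks the conservation law of a matrix factorization. They derive an equilibrium condition involving our matrix $\Gamma$, and exponential decay for scalar inputs and outputs. We need a finite-time solution for singular $\Gamma$, with polynomial error bounds, and its consequences for a nonlinear network. Du et al. (2017) and Abbe et al. (2021) separate stochastic from full-batch methods using objectives or networks built for that purpose.

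**Contributions.** All results concern the data, network and two-stage schedules of Section 2.

- **A plateau for exact gradients.** We give a lower bound on its duration at every polynomial width and depth (Theorem 1).
- **Global learning by SGD.** We solve the noise-induced dynamics of the linear path and deduce polynomial-time learning of the nonlinear Bayes predictor without a shortcut (Theorems 2 and 3).
- **A separation and a sharp threshold.** On an explicit instance, exact gradients need $e^{c\sqrt D}$ steps, while SGD succeeds beyond a critical first-stage length that we identify up to a factor $1+o(1)$. The separation carries over to generated samples (Theorem 4 and Corollary 1).

## 2 Setup and Training

**Prediction targets.** As in the learning analysis of Anonymous (2027), each noise level has its own network. The input and target are
$$x=ax_0+b\varepsilon,\qquad y=px_0+q\varepsilon,\qquad \varepsilon\sim\mathcal N(0,I_D).$$
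Put $\Delta=aq-bp$ and $\sigma=b/a$. Noise prediction has $(p,q)=(0,1)$, velocity prediction has $(p,q)=(a_t',b_t')$, and clean prediction has $(p,q)=(1,0)$. Since
$$y=\frac qb\,x-\frac\Delta b\,x_0, \tag{1}$$
adding the target-matched shortcut $(q/b)x$ is the same as training with $(p,q)=(-\Delta/b,0)$.

**Assumption 1.** *Fix $\kappa\ge4$. The data are centered and $\|x_0\|^2\le\kappa D$. Their covariance $\Sigma$ has range $\mathcal S$ of dimension $1\le r\le\kappa$, with nonzero eigenvalues $\kappa\lambda_r\ge\lambda_1\ge\dots\ge\lambda_r\ge D^{-\kappa}$. The coefficients satisfy*
$$D^{-\kappa}\le a\le\kappa,\quad \kappa^{-1}\le b\le\kappa,\quad |p|,|q|\le\kappa,\quad |\Delta|\ge D^{-\kappa},\quad |pa\lambda_i+qb|\ge D^{-\kappa}.$$

We call the target *direct* if $|q|\ge1/\kappa$. Subscripts $\mathcal S$ and $\perp$ denote components in $\mathcal S$ and $\mathcal S^\perp$.

**Linear predictor and excess risk.** Let $f^\star(x)=\mathbb E[y\mid x]$ and $\Sigma_t=a^2\Sigma+b^2I$. The best linear predictor $W=\mathbb E[yx^\top]\Sigma_t^{-1}$ is symmetric, with eigenvalues
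$$w_i=\frac{pa\lambda_i+qb}{a^2\lambda_i+b^2}\ \text{ on }\mathcal S,\qquad w_\perp=\frac qb\ \text{ on }\mathcal S^\perp.$$
Define
$$R(x)=f^\star(x)-Wx,\qquad \mathcal R(\theta)=\mathbb E\|f_\theta(x)-f^\star(x)\|^2,\qquad \mathcal R_{\rm lin}=\mathbb E\|R(x)\|^2.$$
The training loss $\mathcal L=\frac12\mathbb E\|f_\theta(x)-y\|^2$ equals $\frac12\mathcal R$ plus a constant.

**Network.** For width $m\ge D$ and $L\ge1$ blocks of $N$ neurons each,
$$h_0=Ex,\qquad h_l=h_{l-1}+V_l\tanh(U_lh_{l-1}+\beta_l),\qquad f_\theta(x)=Ah_L.$$
Initially $E=Q$, $A=Q^\top$ and $V_l=0$, where $Q\in\mathbb R^{m\times D}$ has orthonormal columns.

**Training.** Each step uses $B$ fresh samples. The value $B=\infty$ means the population gradient.

1. *Stage 1.* Take $J$ steps on $E$ and $A$, with step sizes $\eta$ and $\gamma\eta$.
2. *Stage 2.* Draw the entries of each $U_l$ from $\mathcal N(0,s^2/\|E\|^2)$ and those of each $\beta_l$ from $\mathcal N(0,s^2D)$, independently. Take $J'$ steps on all parameters, with step size $\eta$ for $V_L$ and $\gamma\eta$ for the others.

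Unmarked matrix norms are Frobenius norms. Throughout, $K\ge1$ is an arbitrary constant, $c,C>0$ depend only on $\kappa$ and $K$, and $D$ is sufficiently large.

## 3 The Plateau of Population Gradient Descent

The plateau is governed by how much nonlinear structure survives additional noise. For $Y_\nu=x_0+\nu\varepsilon_{\mathcal S}$, set
$$d_\nu(Y_\nu)=\mathbb E[x_0\mid Y_\nu]-\Sigma(\Sigma+\nu^2I)^{-1}Y_\nu,\qquad \chi(\nu)=\mathbb E\|d_\nu(Y_\nu)\|.$$
By (1), the blocks must learn
$$R(x)=-\frac\Delta b\,d_\sigma(x_{\mathcal S}/a).\tag{2}$$

**Theorem 1 (Plateau without a bottleneck).** *Under Assumption 1, let the target be direct and $B=\infty$. Suppose $m,L,N\le D^K$, $D^{-K}\le s\le D^K$, $0<\gamma\le\frac12$, $0<\eta\le D^{-C}$ and $J\ge\eta^{-2}$. Allow any Stage 2 updates $\theta\leftarrow\theta-H_j\nabla\mathcal L(\theta)$ with $0\preceq H_j\preceq D^{-C}I$, possibly chosen adaptively. For an integer $1\le k\le\sqrt D/\log D$, put*
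$$\nu^2=\sigma^2+\frac{cD}{k\log D}.$$
*With probability at least $1-D^{-K}$, throughout the first $D^{-C}/(\chi(\nu)+D^{-k})$ steps of Stage 2,*
$$\|f_\theta(x)-Wx\|\le D^{-K}(1+\|x\|)\quad\text{for all }x,\qquad \mathcal R(\theta)\ge\mathcal R_{\rm lin}-D^{-K}.$$

Any $k$ neurons together see the data no better than at noise level $\nu$, and interactions among more than $k$ neurons have size $D^{-k}$. The proof is in Appendix B.

## 4 Minibatch Noise as an Implicit Shortcut

The residual $\xi=Wx-y$ lies in $\mathcal S$. This is the linear counterpart of the identity $\varepsilon^\star_\perp=\varepsilon_\perp$ in Theorem 1 of Anonymous (2027). Define the *noise matrix* and the *noise time* of Stage 1 by
$$\Gamma=\mathbb E\big[\|x\|^2\xi\xi^\top\big],\qquad \tau=\frac{\gamma\eta^2J}{B}.$$
The matrix $\Gamma$ has range $\mathcal S$ and bounded condition number there (Lemma A.1). Population gradients have $\tau=0$.

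**Standard schedule.** We call a schedule *standard* if $m,L\le D^K$, either $B\le D^K$ or $B=\infty$, and
$$s=N=D^{C_1},\quad \eta=D^{-C_2},\quad \gamma=\eta^2,\quad J\ge\eta^{-2},\quad J'=N/\eta,\quad \tau\|\Gamma\|_{\rm op}\le K\log D.$$
Here $C_1$ is a sufficiently large integer given $\kappa$ and $K$, and $C_2$ is a sufficiently large integer given these and $C_1$. For finite $B$, the total number of steps is polynomial in $D$.

**Theorem 2 (Exponential amplification of the signal).** *Under Assumption 1 and a standard schedule, with probability at least $1-D^{-K-1}$, Stage 1 ends with*
$$\|AE-W\|\le\eta^{1/7},\qquad \|AA^\top-e^{-\tau\Gamma}\|\le\eta^{1/7},\qquad \|E^\top E-We^{\tau\Gamma}W\|\le\eta^{1/7}.$$

The function computed by the network stays close to $Wx$ while its hidden representation changes exponentially. We measure the ambient contamination of a neuron by the *leak*
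$$\ell(\tau)=\frac{D\,w_\perp^2}{\min_i w_i^2}\,e^{-\tau\lambda_r(\Gamma)},$$
where $\lambda_r(\Gamma)$ is the smallest nonzero eigenvalue of $\Gamma$.

**Theorem 3 (Global learning).** *Under Assumption 1 and a standard schedule, suppose $\ell(\tau)\le\frac14$. With probability at least $1-D^{-K}$, the final network satisfies*
$$\mathcal R(\theta)\le C\,\frac{\Delta^2}{a^2}\,\ell(\tau)+D^{-K}.$$

Taking $K$ large and $\tau\|\Gamma\|_{\rm op}$ close to $K\log D$ gives any prescribed inverse-polynomial accuracy in polynomially many SGD steps. The formula for $\ell$ shows two ways to learn. An explicit shortcut makes $w_\perp$ zero, and minibatch noise makes the exponential small. The proofs are in Appendices C and D.

## 5 A Separation and a Sharp Threshold

Let $M=\lfloor\sqrt D\rfloor$. Let $X$ have the Gauss–Hermite law, the $M$-point distribution that matches the first $2M-1$ moments of $\mathcal N(0,1)$. For a unit vector $u$, set
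$$x_0=\sqrt M\,X\,u.\tag{3}$$
These are $M$ points on a line, at mutual distance at least $2$.

**Theorem 4 (Separation and threshold).** *Fix $a,b>0$ with $b/a\le\frac14$, and $p,q$ with $q\ne0$ and $\Delta\ne0$. Fix $\alpha\in(0,1)$, and use the data (3) and a standard schedule with $K\ge5$. For finite $B$, define*
$$J_\star=\mu\,\frac{a^2}{b^2\Delta^2}\cdot\frac{B\log D}{\gamma\eta^2D},\qquad \mu=\begin{cases}2,&p=0,\\1,&p\ne0.\end{cases}$$
*Each of the following holds with probability $1-o(1)$.*

1. *If $B=\infty$, then $\mathcal R\ge\Delta^2/(2a^2)$ at every step, even if Stage 2 is prolonged to $e^{c'\sqrt D}$ steps. Here $c'>0$ is independent of $D$.*
2. *If $B$ is finite and $J\le(1-\alpha)J_\star$, the final network has $\mathcal R\ge\Delta^2/(2a^2)$.*
3. *If $B$ is finite and $J\ge(1+\alpha)J_\star$, the final network has $\mathcal R\le D^{-\alpha/2}$.*
4. *With the shortcut $(q/b)x$, the choice $J=\eta^{-2}$ gives $\mathcal R\le D^{-K}$, for finite or infinite $B$.*

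Every $J$ between $\eta^{-2}$ and $2J_\star$ is allowed by the standard schedule. Parts 1 and 3 can therefore use the same network, initialization law, step sizes and stage lengths, with only the gradient estimate differing. In particular, the failure in part 1 is not an approximation floor.

**From training to sampling.** Take $a=e^{-t}$ and $b=\sqrt{1-e^{-2t}}$, and let $p_t$ be the law of $x$. Let $t_0$ be the time at which $b/a=1/100$.

**Corollary 1 (Generated distributions).** *For the data (3), there are a polynomial-size DDPM grid ending at $t_0$, and standard schedules for one direct noise predictor per grid time, such that the following hold with probability $1-o(1)$. With $B=1$, the generated law is within $o(1)$ of $p_{t_0}$ in total variation. With $B=\infty$, it is within $o(1)$ of $\mathcal N(0,\Sigma_{t_0})$ and at distance at least $0.9$ from $p_{t_0}$, even if each Stage 2 is prolonged to $e^{c'\sqrt D}$ steps.*

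The proofs are in Appendix E.

## 6 Conclusion and Limitations

**Conclusion.** The geometry of noisy targets has two opposing effects in our model. The ambient component hides the signal from the nonlinear blocks. The residual lies in the signal subspace and lets SGD uncover it again. An analysis of population gradients sees only the first effect, and can overestimate the training time by a superpolynomial factor.

**Limitations.** The blocks are inactive in Stage 1, and the positive results use a slow head and essentially only the last block. The polynomial exponents are large and depend on $r$. The lower bounds do not cover large step sizes, training without Stage 1, normalization layers, or networks shared across noise levels. Part 2 of Theorem 4 concerns the stated length of Stage 2. The hard instance is a worst case, and we have not tested whether this mechanism accounts for the ImageNet gap.

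## A Conventions and the Noise Matrix

We write $O^*(z)$ for a quantity of norm at most $D^{C'}|z|$, where $C'$ may depend on $\kappa$, $K$ and $C_1$ but not on $\eta$. The step size is chosen last. "With high probability" means that the failure probability can be made smaller than any fixed inverse power of $D$.

For finite $B$, we condition every training sample on $\|\varepsilon\|\le D$. This changes the law of a polynomially long run, and every moment used below, by $O^*(e^{-D})$. We absorb these changes into the error terms. Stochastic gradients are then bounded, so Azuma's inequality applies.

Suppose all weights are $O^*(1)$ and $\sum_{l<L}\|V_l\|\|U_l\|\le1$. By the chain rule, the first two parameter derivatives of $f_\theta(x)$ are then $O^*((1+\|x\|)^2)$. Hence $\nabla\mathcal L$, $\nabla^2\mathcal L$ and the stochastic gradients are $O^*(1)$. We use derivative bounds only in this region.

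Bars denote values at the start of Stage 2. Neuron $i\in[LN]$ has input weights $u_i$ and output weights $v_i$. We may write
$$\bar E^\top\bar u_i=\frac{s}{\|\bar E\|}(\bar E^\top\bar E)^{1/2}z_i,\qquad z_i\sim\mathcal N(0,I_D)\text{ independent}.\tag{4}$$
We also use $\|G^{1/2}-G'^{1/2}\|_{\rm op}\le\|G-G'\|_{\rm op}^{1/2}$ for positive semidefinite matrices.

**Lemma A.1.** *The covariance of $\xi$ vanishes on $\mathcal S^\perp$ and has eigenvalues $\Delta^2\lambda_i/(a^2\lambda_i+b^2)$ on $\mathcal S$. Moreover,*
$$b^2(D-r)\operatorname{Cov}\xi\preceq\Gamma\preceq CD\operatorname{Cov}\xi.$$

*Proof.* The first claim is the formula for a linear regression residual. Since $\xi$ is independent of $x_\perp$,
$$\Gamma=b^2(D-r)\operatorname{Cov}\xi+\mathbb E[\|x_{\mathcal S}\|^2\xi\xi^\top].\tag{5}$$
Now $\|x_{\mathcal S}\|^2\le2a^2\kappa D+2b^2\|\varepsilon_{\mathcal S}\|^2$. As $\xi$ is linear in $(x_0,\varepsilon_{\mathcal S})$, we have $\mathbb E[\|\varepsilon_{\mathcal S}\|^2\xi\xi^\top]\preceq(r+2)\operatorname{Cov}\xi$. ∎

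Thus $\Gamma$ has bounded condition number on $\mathcal S$, and $\tau=O^*(1)$ in a standard schedule.

## B Proof of the Plateau

**Lemma B.1 (Stage 1 with exact gradients).** *Let $B=\infty$, $\gamma\le\frac12$, $\eta\le D^{-C}$ and $J\ge\eta^{-2}$. Then $\bar A,\bar E=O^*(1)$, $\|\bar A\bar E-W\|\le e^{-D}$, and $\bar E^\top\bar E=G_{\mathcal S}\oplus g^2I$ with $a^2\|G_{\mathcal S}\|_{\rm op}\le C$. For a direct target, $g\ge c$. If $\gamma=\eta^2$, then $\bar A\bar A^\top=I+O^*(\eta)$.*

*Proof.* In an eigenbasis of $\Sigma$, the iterates have the form $A=\operatorname{diag}(A_i)Q^\top$ and $E=Q\operatorname{diag}(E_i)$. Fix a coordinate, and let $w$ and $\varsigma\ge b^2$ be the corresponding eigenvalues of $W$ and $\Sigma_t$. With $v=\varsigma(w-A_iE_i)$, the updates are
$$E_i\leftarrow E_i+\eta vA_i,\qquad A_i\leftarrow A_i+\gamma\eta vE_i.$$
They multiply $A_i^2-\gamma E_i^2$ by $1-\gamma\eta^2v^2$, and they multiply $v$ by
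$$1-\eta\varsigma\,(A_i^2+\gamma E_i^2+\gamma\eta vA_iE_i).$$

Suppose that so far $A_i^2-\gamma E_i^2\in[\frac14,1]$ and $|v|$ has not increased. Then $|A_i|\ge\frac12$ and $A_i,E_i=O^*(1)$, so the last factor lies in $[0,1-\eta b^2/8]$. Hence $\sum\eta^2v^2=O^*(\eta)$ and $A_i^2-\gamma E_i^2=(1-\gamma)(1-O^*(\eta))$. This closes the induction and proves the claims about $\bar A\bar E$ and $\bar A\bar A^\top$.

Each $w_i$ is a convex combination of $p/a$ and $q/b$, so $|\bar E_i|\le2|w_i|+1\le C/a$. The ambient coordinates evolve identically, and there $|\bar E_i|\le C$ and $\bar A_i^2\le1+\bar E_i^2\le C$. Since $\bar A_i\bar E_i$ is close to $q/b$, a direct target gives $g\ge c$. ∎

**Lemma B.2 (Adding noise).** *Let $Y_\nu=Y_\sigma+\sqrt{\nu^2-\sigma^2}\,\zeta$, where $\zeta$ is an independent standard Gaussian in $\mathcal S$. Then $\mathbb E\|\mathbb E[d_\sigma(Y_\sigma)\mid Y_\nu]\|\le\chi(\nu)$.*

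*Proof.* The chain $x_0\to Y_\sigma\to Y_\nu$ is Markov, and
$$\mathbb E[Y_\sigma\mid Y_\nu]=\Big(1-\frac{\sigma^2}{\nu^2}\Big)\mathbb E[x_0\mid Y_\nu]+\frac{\sigma^2}{\nu^2}Y_\nu.$$
Substitution gives
$$\mathbb E[d_\sigma(Y_\sigma)\mid Y_\nu]=\frac{\sigma^2}{\nu^2}(\Sigma+\nu^2I)(\Sigma+\sigma^2I)^{-1}d_\nu(Y_\nu).$$
The matrix has operator norm at most one. ∎

**Proposition B.3 (The blocks cannot see the signal).** *Suppose $\bar A,\bar E=O^*(1)$ and $\|\bar E^\top\bar E-G\|\le D^{-4}$, where $G=G_{\mathcal S}\oplus g^2I\succeq0$, $g$ is bounded below by a positive constant, and $a^2\|G_{\mathcal S}\|_{\rm op}\le\Lambda g^2$ with $\Lambda\ge1$. For $1\le k\le\sqrt D/\log D$, put*
$$\nu^2=\sigma^2+\frac{c'D}{\Lambda k\log D},\qquad \delta=\chi(\nu)+D^{-k},$$
*where $c'>0$ is a small constant. There is $\rho>0$ with $1/\rho=O^*(1)$ such that, with high probability,*
$$\mathcal R(\theta)\ge\mathcal R_{\rm lin}-O^*\big((1+\|V_L\|)\delta\big)$$
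*for every $\theta$ whose parameters other than $V_L$ lie within $\rho$ of $\bar\theta$.*

*Proof.* **Step 1: Functions of $k$ neurons.** With high probability, for all $i\ne j$,
$$\tfrac D2\le\|z_{i,\perp}\|^2\le2D,\quad \|z_{i,\mathcal S}\|^2\lesssim\log D,\quad |\langle z_{i,\perp},z_{j,\perp}\rangle|\lesssim\sqrt{D\log D},\quad \bar u_i=O^*(1).$$
By (4), for small $\rho$ each vector $(\|\bar E\|/s)E^\top u_i$ is within $1/D$ of $G^{1/2}z_i$. Let $F=[F_{\mathcal S},F_\perp]$ have at most $k$ of these vectors as rows. Gershgorin's theorem for the $z_{i,\perp}$, and a row-by-row bound for $F_{\mathcal S}$, give
$$\lambda_{\min}(F_\perp F_\perp^\top)\gtrsim g^2D,\qquad a^2\|F_{\mathcal S}\|^2\lesssim\Lambda g^2k\log D.$$
Therefore $b^2F_\perp F_\perp^\top\succeq a^2(\nu^2-\sigma^2)F_{\mathcal S}F_{\mathcal S}^\top$.

Splitting the Gaussian vector $bF_\perp\varepsilon_\perp$ accordingly, the pair $(x_{\mathcal S},Fx)$ has the law of $(aY_\sigma,aF_{\mathcal S}Y_\nu+\zeta')$. Here $Y_\nu$ is as in Lemma B.2 and $\zeta'$ is an independent Gaussian. That lemma and (2) show that every bounded vector-valued function $\varphi$ satisfies
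$$\|\mathbb E[R(x)\varphi(Fx)^\top]\|\le\frac{|\Delta|}b\,\chi(\nu)\sup\|\varphi\|.\tag{6}$$

**Step 2: Expansion of the deep network.** First assume $\|V_L\|\le\rho$. Replace each $v_i$ by $\omega_iv_i$ with $\omega_i\in\mathbb C$, and write $n(x;\omega)=h_L-Ex$. Put $T=2LND$. Take $\rho$ small enough that
$$T\,(1+\max_i\|u_i\|)\sum_i\|v_i\|\le\tfrac12.$$
The function $\tanh$ is holomorphic and bounded by one on $|\operatorname{Im}z|\le\pi/4$. By induction over the blocks, if all $|\omega_i|\le T$, every preactivation has imaginary part at most $\frac12$ in absolute value, and $\|n\|\le1$. By Cauchy's estimate, each Taylor coefficient of total degree $j$ in $\omega$ has norm at most $T^{-j}$, uniformly in $x$. There are at most $(LN)^j$ such coefficients.

Setting $\omega_i=0$ deletes neuron $i$. So a coefficient of degree $j$ depends on $x$ only through $\langle u_i,Ex\rangle$ for at most $j$ neurons. Apply (6) for $j\le k$ and the uniform bound for $j>k$. At $\omega=(1,\dots,1)$,
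$$\|\mathbb E[R\,n^\top]\|\le\frac{|\Delta|}b\chi(\nu)\sum_{1\le j\le k}(2D)^{-j}+\mathbb E\|R\|\sum_{j>k}(2D)^{-j}=O^*(\delta).$$
Since $n$ is affine in $V_L$, the bound for arbitrary $V_L$ is $O^*((1+\|V_L\|)\delta)$.

**Step 3: The risk.** We have $f_\theta=AEx+An$, and $R$ is orthogonal to all linear functions. Hence
$$\mathcal R=\mathcal R_{\rm lin}+\mathbb E\|f_\theta-Wx\|^2-2\,\mathbb E\langle R,An\rangle,$$
and Step 2 bounds the last term. ∎

*Proof of Theorem 1.* By Lemma B.1, Proposition B.3 applies with constant $\Lambda$. Also $\mathcal R(\bar\theta)\le\mathcal R_{\rm lin}+\delta$, because $\delta\ge e^{-\sqrt D}$. The loss can therefore decrease by only $O^*(\delta)$ inside the ball of radius $\rho$ about $\bar\theta$.

If $\|\theta_j-\bar\theta\|\le\rho/2$, the next iterate lies in this ball, and smoothness gives
$$\mathcal L(\theta_j)-\mathcal L(\theta_{j+1})\ge\tfrac12\nabla\mathcal L(\theta_j)^\top H_j\nabla\mathcal L(\theta_j)\ge\tfrac12\|\theta_{j+1}-\theta_j\|^2.$$
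By Cauchy–Schwarz, $\|\theta_j-\bar\theta\|^2=O^*(j\delta)$ up to and including the first exit from the ball of radius $\rho/2$. For large $C$, there is no exit while $j\le D^{-C}/\delta$.

The risk bound now follows from Proposition B.3. The pointwise bound follows from $f_\theta-Wx=(AE-W)x+An$ and $\|n\|\le\sum_i\|v_i\|$, after increasing $C$. ∎

## C Proof of the Amplification Law

For $\Phi\succ0$, write $\mathcal T_\Phi(X)=\Phi X+X\Phi$ and $\Psi(\Phi)=2\mathcal T_\Phi^{-1}(\Phi\Gamma\Phi)$.

**Lemma C.1.** *For $\Phi,\Phi'\succ0$, we have $\|\Psi(\Phi)-\Psi(\Phi')\|\le4\|\Gamma\|\,\|\Phi-\Phi'\|_{\rm op}$.*

*Proof.* Let $X(\Phi_1,\Phi_2)$ solve $\Phi_1X+X\Phi_2=\Phi_1\Gamma\Phi_2$. If $\Phi_2v=\lambda v$, then
$$Xv=\big(\lambda I-\lambda^2(\Phi_1+\lambda I)^{-1}\big)\Gamma v.$$
By the resolvent identity, the matrix in parentheses is 1-Lipschitz in $\Phi_1$ in operator norm. Summing squares over an orthonormal eigenbasis of $\Phi_2$ shows that $X$ is $\|\Gamma\|$-Lipschitz in $\Phi_1$. Transposition gives the same for $\Phi_2$. Finally, $\Psi(\Phi)=2X(\Phi,\Phi)$. ∎

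*Proof of Theorem 2.* The iterates keep the form $A=\tilde AQ^\top$ and $E=Q\tilde E$ with square factors, so we may assume $m=D$. Put $Z=AE-W$ and $\Phi=AA^\top$. Then
$$E^\top E=(W+Z)^\top\Phi^{-1}(W+Z).\tag{7}$$
For $B=\infty$, the theorem follows from Lemma B.1 and (7). Assume that $B$ is finite, so $J=O^*(1/(\gamma\eta^2))$.

Stop the process when $\|Z\|^2>\|Z_0\|^2+1$, or when the spectrum of $\Phi$ leaves $[\frac12D^{-K},2]$. Before that time, $A$, $E$ and $\Phi^{-1}$ are $O^*(1)$. Let $\Xi$ be the minibatch average of $(Zx+\xi)x^\top$. Conditionally on the past,
$$\mathbb E\,\Xi=Z\Sigma_t,\qquad \mathbb E[\Xi\Xi^\top]=\Gamma/B+O^*(\|Z\|).$$
The updates $E\leftarrow E-\eta A^\top\Xi$ and $A\leftarrow A-\gamma\eta\,\Xi E^\top$ have one-step increments
$$\begin{aligned}
\mathrm dZ&=-\eta\Phi\Xi+O^*(\gamma\eta),\\
\mathrm d\Phi&=-\gamma\eta\big(\Xi(W+Z)^\top+(W+Z)\Xi^\top\big)+O^*(\gamma^2\eta^2).
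\end{aligned}\tag{8}$$

**Step 1: The product converges quickly.** Put $\lambda=b^2D^{-K}$ and $y_0=\eta^{1/3}$. The increment of $\|Z\|^2$ is $O^*(\eta)$, and its mean is at most $-\eta\lambda\|Z\|^2+O^*(\eta^2)$. When $\|Z\|^2\ge y_0$, this mean is at most $-\eta\lambda y_0/2$.

Over any $n$ consecutive steps, Azuma's inequality shows that the martingale part exceeds $y_0/2+n\eta\lambda y_0/4$ with probability at most $\exp(-\eta^{-1/3}/O^*(1))$. Take a union bound over all intervals. Then $\|Z\|^2$ never triggers the stopping rule, falls below $y_0$ within $O^*(\eta^{-4/3})$ steps, and afterwards stays below $2y_0$.

**Step 2: Removing the fast motion.** We use a perturbed test function (Kushner, 1984):
$$\hat\Phi=\Phi-\gamma\big(\Phi^{-1}ZW+WZ^\top\Phi^{-1}\big)-2\gamma\,\mathcal T_\Phi^{-1}(ZZ^\top).$$
By (8), $\mathrm d(\Phi^{-1}ZW)=-\eta\Xi W+O^*(\gamma\eta)$. The first two terms of $\hat\Phi$ therefore have combined increment
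$$-\gamma\eta(\Xi Z^\top+Z\Xi^\top)+O^*(\gamma^2\eta),$$
whose mean is $-2\gamma\eta Z\Sigma_tZ^\top+O^*(\gamma^2\eta)$. Also,
$$\mathbb E\,\mathrm d(ZZ^\top)=-\eta\,\mathcal T_\Phi(Z\Sigma_tZ^\top)+\frac{\eta^2}B\Phi\Gamma\Phi+O^*(\eta^2\|Z\|+\gamma\eta).$$
The operator $\mathcal T_\Phi^{-1}$ changes by $O^*(\gamma\eta)$ per step. The terms in $Z\Sigma_tZ^\top$ cancel, which leaves
$$\mathbb E\,\mathrm d\hat\Phi=-\frac{\gamma\eta^2}B\Psi(\Phi)+O^*(\gamma\eta^2\|Z\|+\gamma^2\eta).$$

By Step 1 and $\gamma=\eta^2$, the errors sum to $O^*(\eta^{1/6})$ over $J$ steps. The increments of $\hat\Phi$ are $O^*(\gamma\eta)$, and $J(\gamma\eta)^2=O^*(\eta^2)$. So with high probability its martingale part stays below $\eta^{1/2}$. Since $\hat\Phi-\Phi=O^*(\gamma)$, up to and including the stopping time,
$$\Phi_j=I-\frac{\gamma\eta^2}B\sum_{i<j}\Psi(\Phi_i)+O^*(\eta^{1/6}).\tag{9}$$

**Step 3: Solving the slow equation.** If $\Phi$ commutes with $\Gamma$, then $\Psi(\Phi)=\Gamma\Phi$. Hence $e^{-\tau_j\Gamma}$, with $\tau_j=\gamma\eta^2j/B$, also satisfies (9). Lemma C.1 and the discrete Grönwall inequality give
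$$\|\Phi_j-e^{-\tau_j\Gamma}\|\le e^{4\tau\|\Gamma\|}\,O^*(\eta^{1/6})=O^*(\eta^{1/6}),$$
because $\tau\|\Gamma\|\le\sqrt r\,K\log D$. The spectrum of $e^{-\tau_j\Gamma}$ lies in $[D^{-K},1]$, so the process never stops. Since $J\ge\eta^{-2}$, Step 1 gives $\|Z_J\|\le2\eta^{1/6}$. Equation (7) completes the proof. ∎

## D Proof of Global Learning

Condition on the event of Theorem 2. Write $G=We^{\tau\Gamma}W=G_{\mathcal S}\oplus g^2I$, with $g=|w_\perp|$, and put $e_*^2=\lambda_{\min}(G_{\mathcal S})$. Then $g^2D/e_*^2\le\ell:=\ell(\tau)$. The quantities $\|G\|$, $1/e_*$ and $\|\bar A^+\|$ are at most $D^C$, where $\bar A^+$ is the pseudoinverse. Let $\mathcal R(V)$ be the risk at $\bar\theta$ with $V_L$ replaced by $V$.

**Lemma D.1 (Approximation with a small leak).** *If $\ell\le\frac14$, then with probability at least $1-D^{-K-1}$ there is $V^\circ$ such that*
$$\|V^\circ\|\le D^C,\qquad \mathcal R(V^\circ)\le C(\Delta/a)^2\ell+\tfrac12D^{-K},$$
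*where $C$ does not depend on $C_1$.*

*Proof.* Regard $R$ as a function on $\mathcal S$.

**Step 1: Small shifts change $R$ little.** The Jacobian of $d_\sigma$ is $\operatorname{Cov}(\varepsilon_{\mathcal S}\mid Y_\sigma)-\Sigma(\Sigma+\sigma^2I)^{-1}$. Its fourth moment is at most $C$ by Jensen's inequality.

For fixed $h\in\mathcal S$, the likelihood ratio of $x_{\mathcal S}+h$ to $x_{\mathcal S}$ is a conditional expectation of a Gaussian likelihood ratio. Its second moment is thus at most $e^{\|h\|^2/b^2}$. Integrating the Jacobian along a segment and applying Cauchy–Schwarz gives
$$\mathbb E\|R(x_{\mathcal S}+h)-R(x_{\mathcal S})\|^2\le C(\Delta/a)^2\|h\|^2e^{\|h\|^2/(2b^2)}.$$
Now take $h=(g/e_*)\|x_\perp\|\zeta$, with $\zeta$ an independent standard Gaussian in $\mathcal S$. On $\Omega=\{\|x_\perp\|^2\le2b^2D\}$ we have $\|h\|^2\le2b^2\ell\|\zeta\|^2$. Since $h$ is independent of $x_{\mathcal S}$ and $\ell\le\frac14$,
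$$\mathbb E\big[\mathbf 1_\Omega\|R(x_{\mathcal S}+h)-R(x_{\mathcal S})\|^2\big]\le C(\Delta/a)^2\ell.\tag{10}$$
Outside an event of probability $e^{-cD}$, $\Omega$ holds and $x_{\mathcal S}+h$ lies in the centered ball $\mathcal B\subset\mathcal S$ of radius $C\sqrt D$.

**Step 2: A sum of steps.** The data are bounded, so $\|R(0)\|$ and the Lipschitz constant of $R$ are at most $D^C$. Cut $R$ off outside $\mathcal B$ and extend it periodically as a Lipschitz function. As $r$ is fixed, a Fejér mean approximates it to any prescribed inverse-polynomial accuracy, with polynomially many terms and polynomially bounded frequencies and coefficients.

Approximate each sinusoid on $\mathcal B$ by a staircase, as in Barron (1993). This gives
$$S(z)=\sum_{j\le n}c_j\operatorname{sign}(\langle o_j,z\rangle+t_j),\qquad \sup_{\mathcal B}\|S-R\|\le D^{-K},$$
with unit vectors $o_j\in\mathcal S$, thresholds $|t_j|\le C\sqrt D$, and $n+\sum_j\|c_j\|\le D^C$.

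**Step 3: Realizing the steps.** By (4), the preactivation of neuron $i$ in the last block is $se_*/\|\bar E\|$ times
$$\langle o_i',x_{\mathcal S}\rangle+t_i'+(g/e_*)\langle z_{i,\perp},x_\perp\rangle+O^*(\eta^{1/14}\|z_i\|\|x\|).$$
Here $o_i'=G_{\mathcal S}^{1/2}z_{i,\mathcal S}/e_*$ has covariance between $I$ and $D^CI$. The variable $t_i'$ is an independent centered Gaussian with variance between $D/2$ and $D^C$. Their joint density is therefore at least $D^{-C}$ within unit distance of each $(o_j,t_j)$.

Let $I_j$ be the set of neurons with $(o_i',t_i')$ within $\iota$ of $(o_j,t_j)$. Choose $\iota$ to be a small inverse power of $D$, and then take $C_1$ large. With high probability, every $|I_j|$ exceeds any prescribed power of $D$. For $i\in I_j$, compare the output of neuron $i$ with
$$\operatorname{sign}\big(\langle o_j,x_{\mathcal S}\rangle+t_j+(g/e_*)\langle z_{i,\perp},x_\perp\rangle\big).\tag{11}$$
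The argument in (11) has density at most $1/b$, and the gain $se_*/\|\bar E\|$ is at least $D^{C_1-C}$. The $L^2$ difference is thus below any prescribed inverse power of $D$.

The vectors $z_{i,\perp}$ are independent of the sets $I_j$. For fixed $x$, the variables (11) are independent over $i\in I_j$, with mean $\mathbb E_\zeta\operatorname{sign}(\langle o_j,x_{\mathcal S}+h\rangle+t_j)$. Their average has expected squared $L^2$ error at most $1/|I_j|$.

Give neuron $i$ the output weight $\sum_{j:\,i\in I_j}\bar A^+c_j/|I_j|$. This defines $V^\circ$, with $\|V^\circ\|\le\|\bar A^+\|\sum_j\|c_j\|\le D^C$. By Markov's inequality and a union bound, with the required probability the network is within $D^{-K}$ in $L^2$ of
$$Wx+\mathbb E_\zeta S(x_{\mathcal S}+h).$$
Jensen's inequality, Step 2 and (10) finish the proof. The exceptional event of Step 1 contributes $O^*(e^{-cD})$. ∎

**Lemma D.2 (Stage 2).** *Let $V^\circ=O^*(1)$ be fixed before the samples of Stage 2 are drawn. With high probability, $V_L=O^*(1)$ throughout Stage 2, the other parameters move by $O^*(\eta^2)$, and the final risk is at most*
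$$\mathcal R(V^\circ)+\frac{\|V^\circ\|^2+1}{N}+O^*(\eta^{1/3}).$$

*Proof.* Write $V^{(j)}$ for $V_L$ at step $j$. Stop if $\|V^{(j)}-V^\circ\|^2>\|V^\circ\|^2+N\mathcal R(V^\circ)+1$, or if the other parameters move by more than $\eta$. Until then the gradients are $O^*(1)$, so the other parameters move by only $O^*(\gamma\eta J')=O^*(\eta^2)$.

The update of $V^{(j)}$ is therefore a stochastic gradient step on the convex quadratic $\frac12\mathcal R(V)$, with bias $O^*(\eta^2)$ in the gradient. Expand $\|V^{(j)}-V^\circ\|^2$ and $\mathcal R(V^{(j)})$ over one step. The second-order and bias terms sum to $O^*(\eta^2J')=O^*(\eta)$. The martingale increments are $O^*(\eta)$. Convexity and Azuma's inequality give, with high probability and for all $i\le j$ up to the stopping time,
$$\|V^{(j)}-V^\circ\|^2+\eta\sum_{n<j}\big(\mathcal R(V^{(n)})-\mathcal R(V^\circ)\big)\le\|V^\circ\|^2+\eta^{1/3},$$
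$$\mathcal R(V^{(j)})\le\mathcal R(V^{(i)})+\eta^{1/3}.$$
Since $\mathcal R\ge0$ and $\eta J'=N$, the first inequality rules out stopping and bounds the average risk. The second transfers this bound to the last iterate. ∎

*Proof of Theorem 3.* Apply Lemma D.2 to the matrix of Lemma D.1, with $C_1$ large enough that $(\|V^\circ\|^2+1)/N\le D^{-K}/4$. ∎

## E Proof of the Separation

**Lemma E.1.** *The data (3) have variance $M$ along $u$, satisfy $\|x_0\|^2\le4D$, and have atoms at least $2$ apart. Moreover,*
$$\chi(\nu)\le\sqrt{8M(M+\nu^2)}\,\Big(\frac M{M+\nu^2}\Big)^M,\tag{12}$$
*and $\mathcal R_{\rm lin}\ge0.7\,\Delta^2/a^2$ whenever $\sigma\le\frac14$.*

*Proof.* We use standard facts on Hermite polynomials and Gaussian quadrature (Szegő, 1975). The atoms of $X$ are the zeros of $\mathrm{He}_M$, which lie in $[-2\sqrt M,2\sqrt M]$. The function $\phi=\mathrm{He}_M(z)e^{-z^2/4}$ solves $\phi''+(M+\frac12-\frac{z^2}4)\phi=0$. By Sturm comparison, its zeros are at least $\pi/\sqrt{M+1/2}$ apart. This gives the first claims.

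Let $\mathsf h_j$ be the orthonormal Hermite polynomials, and put $c_j=\mathbb E\,\mathsf h_j(X)$. Then $c_j=0$ for $1\le j<2M$. The quadrature remainder formula shows that the even moments of $X$ are at most the Gaussian ones, so $\mathbb Ee^{X^2/4}\le\sqrt2$. Cramér's inequality $|\mathsf h_j(z)|\le1.09\,e^{z^2/4}$ now gives $|c_j|\le2$.

Put $\vartheta^2=M/(M+\nu^2)$. The density of $Y_\nu/\sqrt{M+\nu^2}$ relative to $\mathcal N(0,1)$ is $\psi=\sum_j\vartheta^jc_j\mathsf h_j$. By Tweedie's formula, $d_\nu=\nu^2(M+\nu^2)^{-1/2}\psi'/\psi$. Therefore
$$\chi(\nu)=\frac{\nu^2}{\sqrt{M+\nu^2}}\,\mathbb E_{\mathcal N(0,1)}|\psi'|\le\frac{2\nu^2}{\sqrt{M+\nu^2}}\Big(\sum_{j\ge2M}j\vartheta^{2j}\Big)^{1/2}.$$
The sum is at most $2M\vartheta^{4M}/(1-\vartheta^2)^2$, which proves (12).

Finally, let $\sigma\le\frac14$. The best linear estimate of $x_0$ from $Y_\sigma$ has mean squared error $M\sigma^2/(M+\sigma^2)\ge0.96\sigma^2$. Rounding to the nearest atom has mean squared error at most
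$$4\sigma^2\,\mathbb E[\zeta^2\mathbf 1_{|\zeta|\ge1/\sigma}]\le60\sigma^6\le0.24\sigma^2,\qquad\zeta\sim\mathcal N(0,1).$$
Hence $\mathbb E\|d_\sigma\|^2\ge0.7\sigma^2$, and (2) gives the last claim. ∎

*Proof of Theorem 4.* For large $\kappa$, Assumption 1 holds for both the target and its shortcut version.

*Part 1.* During Stage 1 the network is linear, so $\mathcal R\ge\mathcal R_{\rm lin}$. For Stage 2, apply Theorem 1 with $K$ replaced by $\max(K,C_1)$ and $k=\lfloor\sqrt D/\log D\rfloor$. Then $\nu^2$ is of order $M$, and (12) gives $\chi(\nu)+D^{-k}\le e^{-\Omega(\sqrt D)}$. Lemma E.1 bounds $\mathcal R_{\rm lin}$ from below.

*The leak.* We have $\mathbb E\|x_{\mathcal S}\|^4=O(M^2)$ and $\mathbb E\|\xi\|^4=O(1)$, since $\mathbb EX^4\le3$. The second term of (5) is thus $O(M)$, and
$$\lambda_1(\Gamma)=(1+o(1))\,Db^2\Delta^2/a^2.$$
If $p\ne0$, then $w_1\to p/a$. If $p=0$, then $|w_1|$ is of order $1/M$. So $\ell(0)$ is of order $D^\mu$, and in a standard schedule with finite $B$,
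$$\ell(\tau)=D^{\mu(1-J/J_\star)+o(1)}.$$

*Part 2.* Here $\ell(\tau)\ge D^{\alpha-o(1)}$. Since $r=1$, we have $G_{\mathcal S}/g^2=D/\ell(\tau)$. By Theorem 2, Proposition B.3 applies with $\Lambda=D^{1-\alpha/2}$. Take $k=\lfloor D^{\alpha/4}\rfloor$. Then $\nu^2$ is of order $D^{\alpha/4}/\log D$, which is at most $M$, so $(M/(M+\nu^2))^M\le e^{-\nu^2/2}$. Thus $\delta$ is smaller than every inverse power of $D$.

Lemma D.2 with $V^\circ=0$ shows that $V_L=O^*(1)$ and that the other parameters stay within $\rho$. Proposition B.3 gives $\mathcal R\ge\mathcal R_{\rm lin}-o(1)$.

*Parts 3 and 4.* Apply Theorem 3, with $\ell(\tau)\le D^{-\alpha+o(1)}$ and $\ell(\tau)=0$, respectively. ∎

*Proof of Corollary 1.* We use Theorem 2 of Chen et al. (2023). Let $\pi$ have finite moments of all orders and second moment $m_2^2$. Suppose its scores along the Ornstein–Uhlenbeck process are $L_0$-Lipschitz, with $L_0\ge1$, and are estimated with $L^2$ error at most $\epsilon_0$ at the grid times. Then DDPM started from $\mathcal N(0,I)$, with horizon $T$ and step $h\lesssim1/L_0$, has total variation error at most a constant times
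$$\sqrt{\mathrm{KL}(\pi\,\|\,\mathcal N(0,I))}\,e^{-T}+\big(L_0\sqrt{Dh}+L_0m_2h+\epsilon_0\big)\sqrt T.$$

For both $\pi=p_{t_0}$ and $\pi=\mathcal N(0,\Sigma_{t_0})$, the quantities $L_0$, $m_2$ and KL are polynomial in $D$. Choose $T$ to be a large multiple of $\log D$ and $h$ a small inverse power of $D$. Assumption 1 then holds at all grid times with a common $\kappa$. Take $K$ large enough for a union bound over the grid. At each time, take the largest $J$ for which $\tau\|\Gamma\|_{\rm op}\le K\log D$ when $B=1$.

For $B=1$, we have $\ell(0)\le CD^2$. Theorem 3 gives $\epsilon_0^2\le CD^{2-K}$ for $\pi=p_{t_0}$, so the total variation error is $o(1)$.

For $B=\infty$, Theorem 1 and (12) give $\|f_\theta(x)-Wx\|\le D^{-K}(1+\|x\|)$ for $e^{c'\sqrt D}$ steps. Since $-Wx/b=-\Sigma_t^{-1}x$ is the Gaussian score, the sampling bound gives error $o(1)$ for $\pi=\mathcal N(0,\Sigma_{t_0})$.

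To separate the two laws, consider the event that $\langle u,x\rangle/a$ is within $0.04$ of an atom of $\sqrt MX$. Under $p_{t_0}$ it has probability above $0.99$. Under the Gaussian law it has probability at most $0.04+o(1)$, because the atoms are at least $2$ apart and the density is unimodal with maximum tending to zero. ∎
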